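# Linear Prices That Certify Efficiency in Markets with Nonconvexities Can Require Exponentially Many Commodities

Claude

*Autonomous unpublished manuscript*

**Abstract**

O'Neill, Sotkiewicz, Hobbs, Rothkopf and Stewart support an efficient allocation with one extra commodity per binary decision, but their prices can support inefficient allocations too. We ask how many commodities are needed for equilibrium itself to imply efficiency. Commodities may be defined in any way from observable actions. They must be fixed before costs are known and exclude no feasible allocation, and every participant, including the auctioneer, must be a price taker. With $m$ goods, $K\ge2$ bidders and $n$ binary decisions, the worst-case number is exactly $m+(m+K-1)(2^n-1)$, even when bids are mixed integer programs of polynomial size. An exponential bound also holds for elementary bids. In a one-good market with $n$ fixed-charge plants of known capacity and zero marginal cost, $n+1$ commodities suffice if one further supplier has a private two-step marginal cost curve. With two such suppliers, $2^{\Omega(n)}$ commodities can be necessary.

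*Keywords:* equilibrium pricing; indivisibilities; mixed integer programming; lower bounds

## I. Introduction

In a convex economy, prices make each firm content with its assignment, and they prove that no other assignment is cheaper. Scarf (1994) stressed that indivisibilities deprive us of such prices. O'Neill et al. (2005) recover the first property by treating each integer decision as a commodity. They interpret the number $n$ of integer variables as a ceiling on the number of dimensions that must be added to the commodity space.

Their construction does not recover the second property. In Scarf's example, a Smokestack plant has capacity 16, construction cost 53 and marginal cost 3. The figures for a High Tech plant are 7, 30 and 2. O'Neill et al. pay 3 per unit of output, 53 per Smokestack plant and 23 per High Tech plant. At a demand of 61, these prices support the efficient plan, which costs 388. They equally support building four Smokestack plants, which costs 395. Efficiency rests on the auctioneer having ordered the right plants.

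Could a better choice of commodities, similar in number, recover both properties? We show that in general it cannot. We let the designer invent arbitrary commodities, such as personalized goods, permits, contingent contracts and nonlinear functions of output. We place no limit on anyone's computing power. We require that the commodities be defined from observable actions before costs are known, that they exclude no feasible allocation, and that all participants optimize at the announced prices. Under these conditions every equilibrium is efficient.

We obtain three results on the number of commodities needed for an equilibrium always to exist.

1. Take one good and $n$ plants with known capacities, zero marginal costs and private construction costs. With one additional supplier whose marginal cost rises from 1 to 2 at a private breakpoint, $n+1$ commodities suffice. With two such suppliers, there are capacities and demands for which $2^{\Omega(n)}$ are necessary.
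2. For general mixed integer bids with $m$ goods, $K\ge2$ bidders and $n$ binary variables, the worst-case number is exactly $m+(m+K-1)(2^n-1)$. For one good and twenty bidders with one binary decision each, this is 20,971,501. The construction of O'Neill et al. uses 21.
3. For one good and $n$ plants with convex costs whose only binary decision is whether to start, the number is within a factor $O(\sqrt n)$ of the general formula.

All of our examples have bids of polynomial length. The obstacle therefore lies in the linearity of prices, since the bidders could simply disclose their costs.

Section II discusses earlier work, and Section III defines the price systems under study. Section IV treats a market of Scarf's type. Section V proves the exact bound, and Section VI concludes.

## II. Related Literature

The idea of pricing artificial commodities goes back at least to Gomory and Baumol (1960), who attach prices to cutting planes. Their cuts, like the equalities of O'Neill et al. (2005), are chosen with the objective function in hand. Bikhchandani and Ostroy (2002) obtain efficient equilibria from a commodity space fixed in advance, with personalized packages and a revenue-maximizing seller. For electricity markets, Liberopoulos and Andrianesis (2016) survey the main pricing rules, and Guo et al. (2026) derive prices from semidefinite relaxations and bound the remaining lost opportunity costs. These papers study particular price systems.

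The closest lower bounds concern communication. Mount and Reiter (1974) show that the competitive mechanism has a message space of minimal size in convex economies. Calsamiglia (1977) shows that no finite dimension suffices under general increasing returns. Nisan and Segal (2006) show that efficient mechanisms must reveal supporting prices, and derive exponential bounds for combinatorial auctions. Such bounds cannot exceed the cost of announcing all private information. In Section IV that information consists of $n+2$ numbers, while the number of linear prices is exponential.

Roughgarden and Talgam-Cohen (2015) do obtain nonexistence results for succinct bids. Their arguments use complexity assumptions and the relative tractability of the participants' problems. Lower bounds on extended formulations need no such assumptions. For knapsack polytopes with $n$ items, Pokutta and Van Vyve (2013) prove a bound of $2^{\Omega(\sqrt n)}$, and a recent preprint (arXiv:2612.35578) proves $2^{\Omega(n)}$. Those bounds count all inequalities in a formulation. They do not bound the number of commodities, because a whole knapsack problem can be placed inside one participant's choice set, as Proposition 1 illustrates.

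Baes, Oertel and Weismantel (2016) give optimality certificates with at most $2^n$ points for mixed integer convex programs, and Basu et al. (2017) relate this count to Helly numbers. Their results concern certificates of a prescribed form. We know of no earlier unconditional exponential bound for arbitrary commodity definitions and short bids.

Several of our tools are borrowed. Theorem 2 is the disjunctive formulation of Balas (1998), read as a market. Lemma 2 is a Gilbert–Varshamov argument, and we pack several equations into one as in Karp (1972). The folding in Lemma 3 adapts the reflections of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). Bounding the size of a formulation through a matrix factorization follows Yannakakis (1991).

## III. Prices in an Enlarged Commodity Space

There are $K$ bidders, $m$ goods and a demand $D\in\mathbb R^m$. Bidder $k$ takes an observable action $a_k=(z_k,q_k)$ in a set $A_k\subseteq\{0,1\}^{n_k}\times\mathbb R^m$. Here $z_k$ lists its binary decisions and $q_k$ its net outputs. Let $n=\sum_k n_k$. An allocation $a=(a_1,\dots,a_K)$ is *feasible* if $\sum_kq_k=D$. These data are public, and we call them the *structure*.

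A *market* adds a private cost function $c_k$ for each bidder, equal to $+\infty$ outside $A_k$. For each $z_k$, the function $c_k(z_k,\cdot)$ is convex and piecewise linear on a polytope, possibly empty, and is $+\infty$ elsewhere. These are the costs described by bounded mixed binary linear programs. We assume that some feasible allocation has finite cost. A feasible allocation is *efficient* if it minimizes $C(a)=\sum_kc_k(a_k)$.

**Definition 1:** A *system of $d$ commodities* consists of sets $\Phi_k(a_k)\subseteq\mathbb R^d$, one for each bidder and action, and a set $B\subseteq\mathbb R^d$. An allocation $a$ must be feasible if and only if there are bundles $\phi_k\in\Phi_k(a_k)$ with $\sum_k\phi_k\in B$.

A bidder taking action $a_k$ may deliver any bundle in $\Phi_k(a_k)$, and the auctioneer may buy any bundle in $B$. A fixed demand corresponds to a one-point set $B$. The sets are otherwise arbitrary, but they do not depend on the costs.

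**Definition 2:** An *equilibrium* consists of prices $p\in\mathbb R^d$, actions $a_k^*$ and bundles $\phi_k^*\in\Phi_k(a_k^*)$ such that

1. each pair $(a_k^*,\phi_k^*)$ maximizes $p\cdot\phi-c_k(a_k)$ over $a_k\in A_k$ and $\phi\in\Phi_k(a_k)$; and
2. $\sum_k\phi_k^*$ belongs to $B$ and minimizes $p\cdot b$ over $b\in B$.

The scheme of O'Neill et al. fixes the purchase of each start-up at its optimal value. That depends on the costs and excludes the other commitments, so our results do not conflict with their existence theorem.

We say that a system *fails near* a market if, for some $\eta>0$, it has no equilibrium in any market with the same finite-cost actions and with costs within $\eta$ of the given ones. Our lower bounds establish failure in this sense, so breaking ties by arbitrarily small perturbations does not avoid them.

Given a system, fix for every feasible allocation $a$ one choice of bundles $\phi_k(a)\in\Phi_k(a_k)$ whose sum lies in $B$.

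**Lemma 1:** Every equilibrium is efficient. If the system does not fail near a market, then for every finite set $E$ of its efficient allocations there is $p\in\mathbb R^d$ with

$$p\cdot\bigl(\phi_k(a)-\phi_k(a')\bigr)=c_k(a_k)-c_k(a'_k)\qquad\text{for all }k\text{ and all }a,a'\in E.\tag{3.1}$$

**Proof:** Take an equilibrium and a feasible allocation $a$ of finite cost. Define

$$\delta_k(a)=[p\cdot\phi_k^*-c_k(a_k^*)]-[p\cdot\phi_k(a)-c_k(a_k)].$$

Condition 1 gives $\delta_k(a)\ge0$, and condition 2 gives $\sum_k\delta_k(a)\le C(a)-C(a^*)$. Hence $a^*$ is efficient.

If the system does not fail near the market, there are markets converging uniformly to it that have equilibrium prices $p^1,p^2,\dots$. For $a\in E$, the excess cost of $a$ in these markets tends to zero, and so does each $\delta_k(a)$. Thus the left sides of (3.1), evaluated at $p^i$, converge to the right sides. The left sides form a linear map of $p$ into a finite-dimensional space, and the range of such a map is closed. □

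## IV. A Market of Scarf's Type

Consider one good and $n$ plants. A plant that is built can produce any amount up to its capacity at zero marginal cost. Capacities are public and construction costs are private. There are also *flexible suppliers*, which make no binary decision. Each has a public capacity and the cost function $q+(q-u)^+$, where the breakpoint $u$ is private and $s^+=\max(s,0)$.

**Proposition 1:** With one flexible supplier, there is a system of $n+1$ commodities that has an equilibrium for all construction costs and breakpoints.

**Proof:** The commodities are the good and the construction of each plant, and $B=\{(D,0)\}$. A plant delivers its output and, if built, one unit of its own construction commodity. The supplier, when producing $q$, may deliver $(q,-z)$ for any $z\in\{0,1\}^n$ whose plants can produce $D-q$. This satisfies Definition 1.

Price the good at zero and each construction at its cost. The plants are then indifferent among all their actions. The supplier's problem is to minimize total cost, so an efficient allocation is an equilibrium. □

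A second flexible supplier changes the answer.

**Theorem 1:** For every $L\ge1$ there is a structure with $n=1024L$ plants and two flexible suppliers, and a finite family of markets on it, such that every system with fewer than
$$\frac{2^L}{64L}-1$$
commodities fails near one of these markets. All data are nonnegative integers with $O(n^2)$ bits.

We will index allocations and markets by the cells of a square grid. In a given market, certain allocations in its row are efficient at marginal cost 1, and certain allocations in its column are efficient at marginal cost 2. No matrix of low rank can reconcile the two. Rows and columns are labeled by the words of a code.

**Lemma 2:** There are integers $h_1,\dots,h_L\in[1,16^L]$ and $H$ such that
$$\mathcal C=\{x\in\{0,\dots,31\}^L: h\cdot x=H\}$$
has at least $2^L/(32L)$ elements, any two of which differ in more than $L/2$ positions.

**Proof:** Fewer than $2^L64^{L/2}=16^L$ nonzero vectors in $\{-31,\dots,31\}^L$ have at most $L/2$ nonzero entries. A uniformly random $h$ is orthogonal to a given one with probability at most $16^{-L}$. Hence some $h$ is orthogonal to none of them. On the $32^L$ words, $h\cdot x$ takes at most $32L\cdot16^L$ values. Let $H$ be the most frequent value. □

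**Proof of Theorem 1:**

*The structure.* There is one plant $e=(l,\alpha,\beta)$ for each $l\in\{1,\dots,L\}$ and $\alpha,\beta\in\{0,\dots,31\}$. Associate with it the vector in $\mathbb Z^{L+2}$ consisting of the $l$th unit vector of $\mathbb Z^L$ followed by $h_l\alpha$ and $h_l\beta$. The vectors of a set $S$ of plants sum to $(1,\dots,1,H,H)$ exactly when $S$ is one of the sets
$$S(x,y)=\{(l,x_l,y_l):1\le l\le L\},\qquad x,y\in\mathcal C.$$

Choose a base exceeding by one the largest coordinate of the sum of all $n$ vectors. Reading vectors as digits in this base turns each plant's vector into a positive integer $w_e$, and the target into an integer $W$. No carries occur, so $\sum_{e\in S}w_e=W$ exactly for the sets $S(x,y)$.

Put
$$T=32^L,\qquad \Lambda=9nT,\qquad t(x)=\sum_l32^{l-1}x_l,\qquad r_e=2\cdot32^{l-1}(\alpha+\beta).$$
The map $t$ is one-to-one, $0\le t(x)<T$, and $0\le r_e<4T$. Demand is $D=4TW+2$.

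There is one market for each pair $(x',y')\in\mathcal C^2$, given in Table 1. There $\chi_e=1$ if both $\alpha\ne x'_l$ and $\beta\ne y'_l$, and $\chi_e=0$ otherwise. The capacities do not depend on $(x',y')$, and all numbers have $O(L^2)$ bits.

**Table 1. Production characteristics in market $(x',y')$**

| Characteristic | Plant $e=(l,\alpha,\beta)$ | Each flexible supplier |
|---|---|---|
| Capacity | $4Tw_e-r_e$ | $2T$ |
| Construction cost | $\Lambda(w_e+\chi_e)-r_e-2\cdot32^{l-1}\alpha$ | none |
| Marginal cost | 0 | 1 up to $u$, then 2 |
| Breakpoint | none | $u=t(x')+t(y')+1$ |

*Efficient allocations.* Let $v=\Lambda W+2-2t(x')$, and suppose that the set $S$ is built.

If $\sum_{e\in S}w_e<W$, then total capacity, including that of the suppliers, is at most $4T(W-1)+4T<D$. If $\sum_{e\in S}w_e>W$, then construction costs more than $\Lambda(W+1)-8nT>v$.

Otherwise $S=S(x,y)$. With the plants at capacity, the remaining demand is $2q$, where $q=t(x)+t(y)+1$. The suppliers' costs are identical, convex and increasing, so their least total cost is $2q+2(q-u)^+$. Write
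$$\sigma=t(x)-t(x'),\qquad \tau=t(y)-t(y'),\qquad R=\sum_{e\in S}\chi_e.$$
Since $\sum_{e\in S}r_e=2q-2$ and $q-u=\sigma+\tau$, the least total cost with $S$ built is
$$v+\Lambda R+2\bigl[(\sigma+\tau)^+-\sigma\bigr].\tag{4.1}$$

There are three cases.

- If $x\ne x'$ and $y\ne y'$, Lemma 2 gives a position at which both pairs differ. Then $R\ge1$, and (4.1) exceeds $v$ because $\Lambda>2T$.
- If $x=x'$, then $R=0$ and (4.1) equals $v+2\tau^+$.
- If $y=y'$, then $R=0$ and (4.1) equals $v+2(-\sigma)^+$.

Thus the least cost in the market is $v$.

For each $(x,y)\in\mathcal C^2$, define two feasible allocations that do not depend on the market. Both build $S(x,y)$ and run it at capacity. In $a(x,y)$ the suppliers produce $(q,q)$, and in $a^+(x,y)$ they produce $(q+1,q-1)$. These outputs are allowed because $1\le q\le2T-1$. In market $(x',y')$ we have the following.

(i) If $x=x'$ and $t(y)<t(y')$, then $q+1\le u$. Both allocations are efficient, and the first supplier's extra unit costs 1.

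(ii) If $y=y'$ and $t(x)>t(x')$, then $q-1\ge u$. Both allocations are efficient, and the first supplier's extra unit costs 2.

*The rank bound.* Suppose a system of $d$ commodities fails near none of these markets. Let $p(x',y')$ be the vector that Lemma 1 provides for the allocations in (i) and (ii). Taking the first supplier to be bidder 1, form the matrix
$$P_{(x,y),(x',y')}=p(x',y')\cdot\bigl[\phi_1(a^+(x,y))-\phi_1(a(x,y))\bigr].$$
Its rank is at most $d$. Its entries equal 1 in case (i) and 2 in case (ii).

Order $\mathcal C$ by $t$, and let $N=|\mathcal C|$. Fix $x$, take the $N\times N$ submatrix with $x'=x$, and subtract 1 from every entry. The result has rank at most $d+1$, and it is triangular by (i). The rank of a triangular matrix is at least its number of nonzero diagonal entries. Summing over $x$, at most $N(d+1)$ diagonal entries of $P$ differ from 1.

The same argument, with $y$ fixed and using (ii), shows that at most $N(d+1)$ diagonal entries differ from 2. Each of the $N^2$ diagonal entries differs from 1 or from 2. Therefore $N^2\le2N(d+1)$, and
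$$d\ge N/2-1\ge 2^L/(64L)-1.\qquad\square$$

## V. General Formulation and Proofs

We now allow all the cost functions of Section III and determine the worst case exactly. Let
$$d^*=m2^n+(K-1)(2^n-1)=m+(m+K-1)(2^n-1).$$
We call $z\in\{0,1\}^n$ a *pattern*, and write $z_k$ for the part controlled by bidder $k$. In Theorems 2 and 3 we take $D=0$, which can be arranged by translating the outputs of bidder 1.

**Theorem 2:** Every structure has a system of $d^*$ commodities with an equilibrium in every market.

**Proof:** For each pattern $z$, introduce a copy of the $m$ goods labeled $z$. For each $z\ne0$ and $k\ge2$, introduce a ticket $(z,k)$. This makes $d^*$ commodities.

A bidder chooses a label $z$ that agrees with its own binary decisions, and delivers its output under that label. If $z\ne0$, a bidder $k\ge2$ also sells one ticket $(z,k)$, while bidder 1 buys one ticket $(z,k)$ for each $k\ge2$. Let $B=\{0\}$. The tickets clear exactly when all bidders choose the same label, so Definition 1 holds.

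Let $v$ be the least cost in a given market. For each $z$ there are $\lambda_z\in\mathbb R^m$ and numbers $\pi_{k,z}$ such that
$$\lambda_z\cdot q-c_k(z_k,q)\le\pi_{k,z}\quad\text{for all }k,q,\qquad\qquad\sum_k\pi_{k,z}\le-v.\tag{5.1}$$
To see this, suppose first that some bidder has no finite-cost output under $z_k$. Then take $\lambda_z=0$ and make that bidder's $\pi_{k,z}$ sufficiently negative. Otherwise let $\pi_{k,z}$ be bidder $k$'s maximum profit under $z_k$ at $\lambda_z$. Then $-\sum_k\pi_{k,z}$ is the Lagrangian dual function of the linear program with $z$ fixed. It attains that program's value, which is at least $v$, if the program is feasible. It is unbounded above if the program is infeasible.

Price the goods labeled $z$ at $\lambda_z$, and the ticket $(z,k)$ at $\pi_{k,0}-\pi_{k,z}$. By (5.1), bidder $k\ge2$ can earn at most $\pi_{k,0}$, and bidder 1 can earn at most $-v-\sum_{k\ge2}\pi_{k,0}$. These bounds sum to $-v$. At an efficient allocation, labeled by its own pattern, payments cancel and profits also sum to $-v$. Hence every bidder attains its bound. □

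For the lower bound we construct short bids under which all $2^n$ patterns are efficient, each on a separate linear piece of every bidder's cost.

Put $\gamma_j=2(2K+1)^{n-j}$ for $0\le j\le n$. Let $J\subseteq\{1,\dots,n\}$ represent the decisions that a bidder controls, and write $z(j)$ for the $j$th entry of a pattern. Starting from $x_0=x\in\mathbb R$, define
$$x_j=\begin{cases}x_{j-1}&\text{if }z(j)=0,\\ -x_{j-1}-2\gamma_j&\text{if }z(j)=1\text{ and }j\notin J,\\ -x_{j-1}+2(K-1)\gamma_j&\text{if }z(j)=1\text{ and }j\in J.\end{cases}\tag{5.2}$$
Let $\ell_{J,z}(x)=\sum_{j=1}^n2^{n-j}x_j$, an affine function of $x$. Let $\xi_{J,z}$ be the unique $x$ for which $x_n=0$.

**Lemma 3:**

(a) Suppose every $j$ with $z(j)=1$ lies in exactly one of $J_1,\dots,J_K$. Then $\sum_k\xi_{J_k,z}=0$, and $\sum_k\ell_{J_k,z}(y_k)=0$ whenever $\sum_ky_k=0$.

(b) If $|x-\xi_{J,z}|\le1$, then $|x|<\gamma_0$, and $\ell_{J,z'}(x)\le\ell_{J,z}(x)-2$ for every $z'\ne z$ that agrees with $z$ on $J$.

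(c) The maximum of $\ell_{J,z}(x)$ over all patterns with some prescribed entries is the value of a minimization linear program with $n$ variables and at most $2n$ constraints, in which $x$ enters only the right-hand sides, linearly.

**Proof:** (a) Add the $K$ recursions. When $z(j)=1$, the constants sum to $-2(K-1)\gamma_j+2(K-1)\gamma_j=0$. Each step therefore preserves or negates the sum of the $K$ values. If this sum is zero at one stage, it is zero at all stages. Both claims follow.

For the other parts, note that when the entries of the pattern after $j$ are fixed,
$$\sum_{i\ge j}2^{n-i}x_i\ \text{ is affine in }x_j,\text{ with slope at least }\ 2^{n-j}-\sum_{i>j}2^{n-i}=1.\tag{5.3}$$

(b) Along the recursion for $z$ we have $|x_n|\le1=\gamma_n-1$ and $|x_{j-1}|\le|x_j|+2K\gamma_j$. Backward induction gives $|x_j|\le\gamma_j-1$ for every $j$, including $j=0$.

Let $j$ be the first entry at which $z'$ differs from $z$. Since $j\notin J$, the two possible values at step $j$ sum to $-2\gamma_j$. The value under $z'$ is therefore $-2\gamma_j-x_j\le x_j-2$. By (5.3), changing the $j$th entry of $z'$ to $z(j)$ raises $\ell_{J,z'}(x)$ by at least 2. Repeat until $z'$ has become $z$.

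(c) Minimize $\sum_j2^{n-j}x_j$, requiring $x_j$ to be at least each expression in (5.2) allowed at step $j$. There is one such expression for a prescribed entry, and there are two for a free entry. We claim that, given $x_j$, the least value of $\sum_{i\ge j}2^{n-i}x_i$ is the maximum of the functions (5.3) over the allowed later entries. This is clear for $j=n$. If it holds for $j$, that least value is increasing in $x_j$, so it is optimal to set $x_j$ equal to its largest allowed expression. This proves the claim for $j-1$, and at $j=1$ it proves (c). □

**Theorem 3:** Let $K\ge2$ and $m\ge1$, divide the $n$ binary decisions among the bidders in any way, and let $A_k=\{0,1\}^{n_k}\times[-\gamma_0,\gamma_0]^m$. There are $d^*+1$ markets on this structure such that every system with fewer than $d^*$ commodities fails near one of them. Every bid in these markets is a mixed integer program of size polynomial in $n$, $m$ and $\log K$, whose only integer variables are the bidder's own decisions.

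**Proof:**

*The base market.* Let $J_k$ be the set of decisions of bidder $k$, and write $q^g$ for the output of good $g$. Set
$$c_k(z_k,q)=\max\{\ell_{J_k,z}(q^1): z\text{ extends }z_k\}.\tag{5.4}$$
We call $\ell_{J_k,z}(q^1)$ the *$z$-piece* of bidder $k$. At a feasible allocation with pattern $z$, the $z$-pieces sum to zero by Lemma 3(a). Every feasible allocation therefore has nonnegative cost.

Let $a^z$ be the allocation with pattern $z$ in which bidder $k$ produces $\xi_{J_k,z}$ of good 1 and nothing else. Obtain $a^{z,g}$ from $a^z$ by raising bidder 1's output of good $g$ by one unit and lowering bidder 2's by one unit. By Lemma 3, these *test allocations* are feasible, and at each of them every bidder's $z$-piece exceeds its other available pieces by at least 2. They cost zero and are efficient.

*The other markets.* Let $\varepsilon=1/(4\gamma_0)$. Each further market makes one of the following changes to the base market.

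- For a pattern $z\ne0$ and a bidder $k\ge2$: add $\varepsilon$ to the $z$-piece of bidder $k$, and subtract $\varepsilon$ from the $z$-piece of bidder 1.
- For a pattern $z$ and a good $g$: add $\varepsilon(q^g-\bar q_k^{\,g})$ to the $z$-piece of every bidder $k$, where $\bar q_k$ is its output in $a^z$.

There are $d^*$ such markets. In each, the pieces belonging to any one pattern still sum to zero at feasible allocations, and no piece moves by more than $1/2$. Hence the same pieces are active at the test allocations, and all test allocations remain efficient.

*The dimension.* For each market, collect the following $d^*$ numbers into a vector:
$$c_k(a^z_k)-c_k(a^0_k)\quad(z\ne0,\ k\ge2),\qquad\qquad c_1(a_1^{z,g})-c_1(a_1^z)\quad(\text{all }z,g).\tag{5.5}$$
The change indexed by $(z,k)$ or $(z,g)$ raises the coordinate with that index by $\varepsilon$ and leaves the other coordinates alone. The vectors of the $d^*+1$ markets therefore span $\mathbb R^{d^*}$.

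Suppose a system of $d$ commodities fails near none of the markets. By Lemma 1, all these vectors lie in the range of a single linear map on $\mathbb R^d$, determined by the bundles of the test allocations. Hence $d\ge d^*$.

*The length of the bids.* For fixed $z_k$, Lemma 3(c) expresses (5.4) as a linear program. Its rows for $j\in J_k$ are switched by the bidder's own binary variables, using standard big-$M$ terms. Constants of $O(n\log K)$ bits suffice, since every recursion (5.2) started in $[-\gamma_0,\gamma_0]$ stays in $[-2\gamma_0,2\gamma_0]$.

In the other markets only one piece, say the $z$-piece, is altered. The remaining patterns that extend $z_k$ fall into at most $n$ classes, according to the first entry at which they differ from $z$. Lemma 3(c) applies to each class. When the bidder's decisions equal $z_k$, its cost is the maximum of these class values and the altered piece. For any other decisions, its cost is (5.4). The choice between the two cases can again be written with big-$M$ terms in the bidder's own binary variables. □

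The binary decisions in Theorem 3 select between operating modes. Nearly the same bound holds when they are start-up decisions.

**Theorem 4:** Let $n\ge4$ and $s=\lfloor n/2\rfloor$. There is a one-good structure with $n$ plants, each either off or running within a known interval of positive outputs, with the following property. Every system with fewer than $s\binom ns$ commodities fails near some market in which idle plants have zero cost and all bids have polynomial size.

**Proof:** Use (5.2) with $s$ in place of $K$, and let $M=n\gamma_0+1$ and $D=sM$. A running plant $k$ produces $M+x$, where $|x|\le\gamma_0$, at cost $\max\{\ell_{\{k\},z}(x):z(k)=1\}$. Every feasible allocation runs exactly $s$ plants. A common constant may therefore be added to make all running costs positive.

For each set $S$ of $s$ plants, apply Lemma 3 to its indicator pattern $z$ and the sets $\{k\}$, $k\in S$. Define test allocations and altered markets as in Theorem 3, with the first two plants of $S$ in the roles of bidders 1 and 2. This gives $s-1$ changes of level and one change of slope for each $S$. As before, all test allocations are efficient in all these markets.

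In the coordinate of (5.5) for plant $k$, replace $a^0$ by any test allocation in which $k$ is off. Each change again moves its own coordinate and no other. The resulting vectors span a space of dimension $s\binom ns$, and Lemma 1 completes the proof. □

Since $s\binom ns=\Theta(\sqrt n\,2^n)$, this is within a factor $O(\sqrt n)$ of the upper bound $n(2^n-1)+1$ from Theorem 2.

## VI. Conclusions, Applications, and Extensions

One extra commodity per binary decision is enough to support an allocation that the auctioneer already knows to be efficient. For a commodity space fixed in advance, in which price taking itself guarantees efficiency, the worst-case number of extra commodities is $(m+K-1)(2^n-1)$. At that point nothing improves on opening a separate market for every commitment pattern.

For electricity auctions, this means that no polynomial list of additional products can always make the settlement prices a proof of optimality in the sense of Definition 2. Theorem 1 shows that start-up costs and two-step offer curves already rule this out.

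Three features of the model limit these conclusions. First, commodities are tied to observable actions and to labels that bidders choose freely. A mechanism that can audit the internal constraints of a bid falls outside the model. Second, the auctioneer must either have a fixed demand or act as a price taker. Third, we require exact equilibrium. Failure occurs on an open set of costs, but the size of that set depends on the system, and we prove no bound for a fixed tolerance on lost profits.

Two quantitative questions remain. The constant $1/1024$ in the exponent of Theorem 1 has not been optimized, and we do not know the correct exponent for two-step offers. We also do not know whether the factor of order $\sqrt n$ between Theorems 2 and 4 can be removed.
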